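\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}

\title{Free Boundaries of One-dimensional Dynkin Games and Singular Control with State-analytic Data and General Terminal Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Little is known about the free boundary of a time inhomogeneous Dynkin game once convexity and monotonicity are dropped. We consider the finite horizon game associated with the singular control of a nondegenerate one dimensional diffusion. The running data are smooth in time and real analytic in the state, and at each time each player's rate of gain from waiting has a zero and only simple zeros. The terminal payoff is any continuous function between the obstacles. We prove that before maturity the free boundary never jumps, its most degenerate points are isolated and of finite order, and the number of continuation intervals is locally bounded by a constant independent of the terminal payoff. Suppose also that each rate has a single zero, crossed upward, and that the continuation region is bounded. Then the Hamilton-Jacobi-Bellman equation has a classical solution if and only if every bounded component of every time section of the stopping regions is a point. In that case it is optimal to reflect between two continuous boundaries, which are $C^\infty$ except at isolated times where they behave like $(t-t_0)^{1/k}$ with $k\geq3$ odd. Such times are absent under a convexity condition, but they can occur for Brownian motion with quadratic holding cost.
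\end{abstract}

\section{Introduction}

In a singular stochastic control problem a diffusion is pushed up or down at a cost proportional to the displacement. Models of this kind describe inventories, reversible investment and trading with transaction costs. One wants to know whether the Hamilton-Jacobi-Bellman (HJB) equation has a classical solution, and what the optimal policy looks like. In one dimension both questions are usually passed to a zero-sum stopping game, whose value should be the state derivative of the optimal cost; see \cite{KW,FT,DY,DF}. Without convexity this link between control and stopping can fail \cite{DFM}.

Yang \cite{Yang} followed this route on a finite horizon, with time dependent costs and a terminal cost that need not be convex. He obtained a classical solution under conditions that make the continuation region a band, together with the hypothesis that its two boundaries are $C^1$ functions of time. He regarded this hypothesis as crucial, and left open the regularity of the free boundaries of the two obstacle problem with a general terminal payoff. Hypotheses on the unknown boundaries are still in use, see, e.g., \cite[Assumption 3.1]{XXZ}.

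The known regularity theorems start from some order structure. Friedman \cite{Fr75} counted sign changes in problems with time independent data. Soner and Shreve \cite{SS} and De Angelis and Stabile \cite{DS} derived Lipschitz boundaries from monotonicity in the state, and De Angelis and Lamberton \cite{DL} showed that a Lipschitz boundary is $C^1$. Without such structure one has the local theory of the parabolic obstacle problem \cite{CPS,BDM,LM}. It classifies blow-up limits and gives smoothness near regular points. It does not exclude a jump of the boundary, or a stopping set that is a Cantor set at some time, and for $C^\infty$ data both can happen (Remark \ref{sharp}).

The closest results concern the supercooled Stefan problem, whose time integral decreases in time and solves an obstacle problem for the heat operator. Herrero and Vel\'azquez \cite{HV} found singularities of integer order. Munoz \cite{Mu} proved that the singular times of one dimensional physical solutions are locally finite. Engelstein, Kim and Munoz \cite{EKM} proved, in every dimension, that the freezing time is $C^1$, and that a bounded solution on the whole space has no point of infinite order unless it is $(t_0-t)^+$. These works assume monotonicity in time and constant coefficients. A time inhomogeneous game has neither.

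In this paper we answer Yang's question for running data that are smooth in time and analytic in the state, under a simple zero condition (Assumptions \ref{basic}--\ref{zeros}). For every terminal payoff we describe the free boundary near each point before maturity. It has no jumps, and the number of continuation intervals is locally bounded independently of the terminal payoff (Theorem \ref{main}). With a single crossing condition and a bounded continuation region (Assumption \ref{cross}), we give a necessary and sufficient condition for the HJB equation to have a classical solution. We also show that classical solvability itself makes the reflecting boundaries continuous and piecewise $C^\infty$ (Theorem \ref{control}). Their graphs are then $C^1$ curves in the plane, but they need not be $C^1$ functions of time (Theorem \ref{example}).

The main step is a local unique continuation principle: a free boundary that touches a time slice to infinite order contains a whole neighborhood in that slice. We use the frequency function of Poon \cite{Poon}, whose compatibility with the obstacle was exploited in \cite{FRS,EKM}; the linear analogue of the principle is in \cite{AV}. The new ingredients are an approximate solution of the ill-posed backward problem, to which the frequency argument is applied, and exact comparison solutions built by Hermite interpolation, which give the uniform count.

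Section \ref{form} formulates the problem. Section \ref{local} contains the local analysis, which is applied to the game in Section \ref{game} and to the control problem in Section \ref{sing}. Section \ref{reg} examines the $C^1$ hypothesis, and we end with some remarks.

\section{Problem Formulation}\label{form}

A control $\mathcal S=(A^{(1)},A^{(2)})$ is a pair of finite, adapted, nondecreasing and right continuous processes on $[s,T]$ without common jumps. The state follows
\[
dX_t=\mu(t,X_t)dt+\sigma(t,X_t)dB_t+dA^{(1)}_t-dA^{(2)}_t,\qquad X_{s-}=x,
\]
and the cost to be minimized is
\[
k_{\mathcal S}(s,x)=\mathbb E\Big[\int_s^TH(t,X_t)dt+\sum_{i=1}^2\int_{[s,T]}f_i(t,X_t)dA^{(i)}_t+G(X_T)\Big].
\]
As in \cite{Yang}, a jump is charged the integral of $f_i(t,\cdot)$ over the interval it crosses. We call $\mu,\sigma,H,f_1,f_2$ the running data, and put $h=H_x$, $g=G'$ and $D=(0,T)\times\R$.

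\begin{assumption}\label{basic}
The running data are $C^\infty$ on $[0,T]\times\R$. The functions $\sigma,f_1,f_2$ lie between two positive constants, $\sigma_x,\sigma_{xx},\mu_x$ are bounded, and $h$ has polynomial growth. The function $g$ is continuous and $-f_1(T,\cdot)\leq g\leq f_2(T,\cdot)$.
\end{assumption}

Define
\[
\mathcal A=\partial_t+\tfrac12\sigma^2\partial_x^2+\mu\partial_x,\qquad
\mathcal L=\partial_t+\tfrac12\sigma^2\partial_x^2+(\mu+\sigma\sigma_x)\partial_x+\mu_x,
\]
so that $\partial_x\mathcal A=\mathcal L\partial_x$. The HJB equation is
\begin{equation}\label{hjb}
\min\{\mathcal AW+H,\ W_x+f_1,\ f_2-W_x\}=0\ \text{ in }D,\qquad W(T,\cdot)=G.
\end{equation}

In the associated game two players watch $dY_t=(\mu+\sigma\sigma_x)(t,Y_t)dt+\sigma(t,Y_t)dB_t$, $Y_s=x$. The maximizer receives $h$ per unit time. When the game ends he receives $-f_1$ if he stopped it, $f_2$ if the minimizer did, and $g$ if it ran until $T$. A payment at time $t$ is weighted by $\exp\int_s^t\mu_x(r,Y_r)dr$. It is classical \cite{Fr73,BL} that the value $V$ is the only bounded continuous function on $(0,T]\times\R$ which equals $g$ at $T$, belongs to $W^{1,2}_{p,\rm loc}(D)$ for all finite $p$, and satisfies
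\begin{equation}\label{vi}
\begin{gathered}
-f_1\leq V\leq f_2,\\
\mathcal LV+h\geq0\ \text{ a.e. on }\{V>-f_1\},\qquad \mathcal LV+h\leq0\ \text{ a.e. on }\{V<f_2\}.
\end{gathered}
\end{equation}
In particular $V_x$ is continuous in $D$. Inside $D$, let $E_1=\{V=-f_1\}$ and $E_2=\{V=f_2\}$ be the stopping regions, $E$ the remaining continuation region, and $\Gamma=\partial E\cap D$ the free boundary. Time sections are written $E(t)$, $\Gamma(t)$, and so on. The maximizer's rates of gain from waiting at the two obstacles are
\[
F_1=h-\mathcal Lf_1,\qquad F_2=h+\mathcal Lf_2,
\]
and $\mathcal LV+h=F_11_{E_1}+F_21_{E_2}$ almost everywhere.

\begin{assumption}\label{analytic}
The running data are analytic in the state: near each point of $D$ they extend to $C^\infty$ functions of real $t$ and complex $x$ which are holomorphic in $x$.
\end{assumption}

\begin{assumption}\label{zeros}
For $i=1,2$ and $0<t<T$, the function $F_i(t,\cdot)$ has at least one zero, and $\partial_xF_i\neq0$ at each zero.
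\end{assumption}

Neither of the last two assumptions involves the terminal payoff.

\section{Time Inhomogeneous Obstacle Problem}\label{local}

In this section time runs opposite to the time of the game. We consider, near the origin, a bounded strong solution of
\begin{equation}\label{model}
Lu:=u_{xx}+cu-u_t=f1_{\{u>0\}},\qquad u\geq0,
\end{equation}
where $c,f$ are $C^\infty$, $f(0,0)=1$ and $u(0,0)=0$. We shrink the neighborhood so that $f$ and $f-cu$ exceed $3/4$. The following is proved in \cite{BDM}; see also \cite{CPS,LM}.

\begin{theorem}\label{known}
The constants below are local and depend only on the data and on $\sup u$.
\begin{enumerate}
\item $|u_t|+|u_{xx}|\leq C$, and hence $|u_x|\leq C\sqrt u$.
\item (Nondegeneracy) If $(t_0,x_0)$ is in the closure of $\{u>0\}$, then the supremum of $u$ on $[t_0-r^2,t_0]\times[x_0-r,x_0+r]$ is at least $r^2/C$.
\item If $(t_0,x_0)\in\partial\{u>0\}$, then $u(t_0+r^2t,x_0+rx)/(r^2f(t_0,x_0))$ converges as $r\to0$, locally uniformly on $\{t\leq0\}$, either to $\frac12(x^\pm)^2$ or to $-mt+\frac{1-m}2x^2$ with $0\leq m\leq1$.
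\end{enumerate}
\end{theorem}

In the first case of part 3 the point is called \emph{regular}, and we set $m=0$. In the second case we call it a \emph{pinch point} if $m<1$ and a \emph{fast point} if $m=1$. By nondegeneracy, if solutions $u_n$ converge uniformly to $u$, then for large $n$ they vanish on any given compact subset of the interior of $\{u=0\}$.

The next two lemmas are essentially known \cite{BDM,CPS}. We include proofs of the versions we need.

\begin{lemma}\label{convex}
Let the origin be a regular or pinch point of $u$, and let solutions $u_n$ of (\ref{model}) converge uniformly to $u$. For each small $\epsilon>0$ there is a rectangular neighborhood of the origin in which, for large $n$, $-m-\epsilon\leq\partial_tu_n\leq\epsilon$ a.e. In this neighborhood $u_n$ has no fast point, it is convex in $x$, and $\partial_x^2u_n\geq(1-m)/2$ on $\{u_n>0\}$. The same holds for $u$.
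\end{lemma}

\begin{proof}
Let $\xi=(u_n(t+s,x)-u_n(t,x))/s$ with $s>0$. Where $\xi>0$ we have $u_n(t+s,x)>0$, so $\xi_t-\xi_{xx}\leq C$ because $f-cu_n$ is positive and Lipschitz. Likewise $\xi_t-\xi_{xx}\geq-C$ where $\xi<0$. Composing with a convex function and letting $s\to0$, we see that the bounded function $\psi=\operatorname{dist}(\partial_tu_n,[-m,0])$ satisfies $\psi_t-\psi_{xx}\leq C$ in distributions. Let $Q=(-2r^2,-r^2)\times(-Rr,Rr)$. Comparison with the heat kernel gives
\[
\psi\leq Cr^{-3}\iint_Q\psi+C/R+Cr^2\quad\text{a.e. on }\{|t|<r^2/4,\ |x|<r/2\}.
\]
Fix $R$ large, then $r$ small, then $n$ large. On each of the two parts of $Q\cap\{|x|>r/R\}$ the blow-up limit is either positive or zero. Interior estimates in the first case, and nondegeneracy in the second, give $\psi\leq R^{-2}$ there. So the right side is at most $C/R+Cr^2\leq\epsilon$. The other claims follow from the equation and from part 3 of Theorem \ref{known}.
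\end{proof}

\begin{lemma}\label{regular}
Near a regular point the free boundary is a $C^\infty$ graph $x=s(t)$, with $u=0$ on one side and $u>0$ on the other.
\end{lemma}

\begin{proof}
Let the limit at the origin be $\frac12(x^+)^2$. For small $\rho$, $u(0,\rho)>0$, and $u$ vanishes near $(0,-\rho)$ by nondegeneracy. By Lemma \ref{convex}, locally $\{u>0\}=\{x>s(t)\}$ and $u\geq\frac14((x-s(t))^+)^2$. If $s(t')>s(t)$, then
\begin{equation}\label{sholder}
\tfrac14(s(t')-s(t))^2\leq u(t,s(t'))-u(t',s(t')),
\end{equation}
so $s\in C^{1/2}$. The points $(t,s(t))$ are neither fast nor pinch points. Hence $u_t$ tends to zero on this curve, again by Lemma \ref{convex}.

To the right of the curve $Lu_t=f_t-c_tu$. The boundary H\"older estimate gives $|u_t|\leq Cd^\alpha$ for some $\alpha>0$, where $d$ is the parabolic distance to the curve. Then (\ref{sholder}) improves to $s\in C^{1/2+\alpha/4}$. The boundary gradient estimate \cite[Chapter IV]{Li} now shows that $u_{tx}$ is H\"older continuous up to the curve. Differentiating $u_x(t,s(t))=0$ yields $s'=-u_{tx}/f$. Each further application of the Schauder estimates to $u_t$ gains half a derivative for $s$, as in \cite{Sch}.
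\end{proof}

For the rest of the section $c$ and $f$ are analytic in the state. At a fast point we want to compare $u$ with a solution of $LP=f$ that vanishes at the final time. This problem is ill-posed, but it can be solved up to an exponentially small error.

\begin{lemma}\label{backward}
There are $\rho,\delta_0,\beta,C>0$ and, for $|t_0|\leq\delta_0$, functions $P^{t_0}(t,x)$ with the following properties. They are smooth for $0<s:=t_0-t\leq\delta_0$, holomorphic in $|x|<3\rho$, continuous in $t_0$, and
\[
|P^{t_0}-sf(t_0,x)|\leq Cs^2,\qquad|P^{t_0}_t+f(t_0,x)|\leq Cs,\qquad|LP^{t_0}-f|\leq Ce^{-\beta/s}.
\]
For real $x$ we have $P^{t_0}\geq s/2$.
\end{lemma}

\begin{proof}
Let $c,f$ be bounded and holomorphic in $|x|<4\rho$. Put $L_0=\partial_x^2+c$ and
\[
P_1=\int_t^{t_0}f\,dt',\qquad P_{n+1}=-\int_t^{t_0}L_0P_n\,dt'.
\]
Then $P_n$ is an integral over a simplex of volume $s^n/n!$. Cauchy estimates, with a loss of radius $\rho/n$ at each application of $L_0$, give
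\[
|P_n|+|L_0P_n|\leq C^nn^{2n}s^n/n!\leq(C_1ns)^n,\qquad|x|<3\rho.
\]
Let $\psi$ be smooth and nonincreasing, with $\psi=1$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$. Put $\psi_n=\psi(2eC_1ns)$ and $P^{t_0}=\sum_n\psi_nP_n$. On the support of $\psi_n$ we have $C_1ns\leq1/e$. For small $s$ it follows that $P^{t_0}=P_1+O(s^2)$ and $L_0P^{t_0}=O(s)$. Moreover
\[
LP^{t_0}-f=\sum_n\big[(\psi_n-\psi_{n+1})L_0P_n-(\partial_t\psi_n)P_n\big].
\]
The $n$th term is $O(ne^{-n})$, and it vanishes unless $n+1\geq1/(2eC_1s)$. This gives the third estimate. The second follows from $P_t=L_0P-LP$.
\end{proof}

Fix a cutoff $0\leq\zeta\leq1$ in $C_c^\infty(-2\rho,2\rho)$ with $\zeta=1$ on $[-\rho,\rho]$. Write $P=P^0$ and
\[
w=\zeta\,(u-P),\qquad t<0.
\]
Let $p_k$ be the polynomial solution of $p_t=p_{xx}$ with $p_k(0,x)=x^k$. For $t<0$ it is a rescaled Hermite polynomial, with $k$ simple real zeros. The next proposition is the unique continuation principle.

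\begin{proposition}\label{ucp}
Let the origin be a fast point. Then one of the following holds.
\begin{enumerate}
\item[(a)] Every point $(0,x)$ with $|x|$ small is a fast point.
\item[(b)] There are an integer $k\geq2$, a sign $\varsigma$ and a positive, locally Lipschitz function $\lambda(r)=o(r^2)$, with $r\lambda'(r)/\lambda(r)\to k$, such that as $r\to0$
\[
w_r(t,x):=w(r^2t,rx)/\lambda(r)\longrightarrow\varsigma p_k(t,x)\quad\text{in }L^2_{\rm loc}(\R)\text{ for each }t<0.
\]
The functions $w_r$ are uniformly bounded on $[-16,0)\times[-4,4]$. If $k\geq3$, then $\lambda(r)/r^k$ has a finite positive limit.
\end{enumerate}
\end{proposition}

In case (b) we say that the fast point has order $k$.

\begin{proof}
\emph{Step 1: the frequency.} Put $\omega(\theta,y)=w(-e^{-\theta},ye^{-\theta/2})$. Norms and inner products are those of $L^2(e^{-y^2/4}dy)$. The operator $\mathcal K=-\partial_y^2+\frac y2\partial_y$ is self-adjoint in this space, with the orthogonal basis of eigenfunctions $p_j(-1,\cdot)$ and eigenvalues $j/2$.

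Let $\chi$ be the indicator of $\{u=0\}$. We have
\begin{equation}\label{weq}
w_t-w_{xx}=\zeta f\chi+cw+\mathcal R,
\end{equation}
where $\mathcal R$ is bounded, and is $O(e^{-\beta/|t|})$ on $|x|\leq\rho$. Almost everywhere on $\{u=0\}$, the functions $w$ and $-\zeta P$ agree together with their first derivatives. Also $|t|f=(1+O(|t|))P$. Therefore
\begin{equation}\label{omega}
\omega_\theta+\mathcal K\omega+\chi\omega=e_1,\qquad\quad\omega_\theta=q\omega+e_2\ \text{ a.e. on }\{u=0\}.
\end{equation}
Here $q=(|t|P_t-xP_x/2)/P$ satisfies $|q|\leq q_0$ for a constant $q_0$, and $e_2=x\zeta'P/2$. For some $\gamma>0$,
\[
\|e_1\|+\|e_2\|\leq Ce^{-\theta}\|\omega\|+C\exp(-3\gamma e^\theta).
\]

Let $I=\|\omega\|$ and $N=\|\omega_y\|^2/I^2$. Since $w_t$ and $w_{xx}$ are bounded, both are locally absolutely continuous where $I>0$. By (\ref{omega}),
\[
(\log I)'=-N-I^{-2}\|\chi\omega\|^2+I^{-2}\langle e_1,\omega\rangle.
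\]
Put $Z=\omega_\theta+N\omega$. As $\mathcal K\omega-N\omega$ is orthogonal to $\omega$,
\[
\tfrac12I^2N'=\langle\mathcal K\omega-N\omega,Z\rangle=-\|Z\|^2+\langle e_1,Z\rangle-\langle\chi\omega,(N+q)\omega+e_2\rangle.
\]
When $N\geq q_0$ the right side is at most $\frac14\|e_1\|^2+I\|e_2\|$. So for large $\theta$, almost everywhere on the set where $I>\exp(-2\gamma e^\theta)$,
\begin{equation}\label{freq}
|(\log I)'+N|\leq2,\qquad(\max\{N,q_0\})'\leq Ce^{-\theta}.
\end{equation}

\emph{Step 2: the alternative.} Let $J=I\exp(\gamma e^\theta)$. Suppose first that $J$ is bounded as $\theta\to\infty$, and put $\rho'=\min\{\rho,2\sqrt\gamma\}$. Then $\int_{|x|\leq\rho'}w^2dx\leq Ce^{-\gamma/|t|}$. Since $w$ is Lipschitz in $x$, $|w|\leq Ce^{-\gamma/(3|t|)}$ for $|x|\leq\rho'$. Thus $u=|t|f(0,x)+O(t^2)$ there for $t<0$, which gives (a).

Suppose now that $J$ is unbounded. There are arbitrarily large $\theta_1$ at which $J>1$, $J'\geq0$ and (\ref{freq}) holds. At such a point $N(\theta_1)\leq\gamma e^{\theta_1}+2$. For $\theta\geq\theta_1$, as long as $I>\exp(-2\gamma e^\theta)$, (\ref{freq}) gives
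\[
N\leq\gamma e^{\theta_1}+3,\qquad(\log I)'\geq-\gamma e^{\theta_1}-5\geq-2\gamma e^\theta.
\]
Hence $\log I+2\gamma e^\theta$ does not decrease and remains positive. So these bounds hold for all $\theta\geq\theta_1$. In particular $N$ is bounded and $\|e_1\|\leq Ce^{-\theta}I$. We show that (b) holds.

\emph{Step 3: one mode dominates.} The argument is of the type used in \cite{FK}. As the origin is fast, $\chi=0$ on $|y|\leq R(\theta)$, where $R(\theta)\to\infty$. Integration by parts gives $\|y\omega\|^2\leq16\|\omega_y\|^2+4\|\omega\|^2$, so $\|\chi\omega\|\leq CI/R(\theta)$. Thus
\[
\|\omega_\theta+\mathcal K\omega\|\leq\varepsilon(\theta)I,\qquad\varepsilon(\theta)=C/R(\theta)+Ce^{-\theta}\to0.
\]
Let $\pi_jI^2$ be the squared norm of the projection of $\omega$ on the modes $0,\dots,j$. The spectral gap gives $\pi_j'\geq\pi_j(1-\pi_j)-2\varepsilon$, so $\pi_j$ tends to $0$ or to $1$. Since $(j+1)(1-\pi_j)\leq2N$, the limit is $1$ for large $j$. Let $k$ be the least such $j$. Then
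\[
\omega=a(\theta)\big(p_k(-1,\cdot)+o(1)\big),\qquad a'=-\big(k/2+O(\varepsilon)\big)a,
\]
where $a$ is the $k$th coefficient of $\omega$. It has a constant sign $\varsigma$ for large $\theta$. Put $\lambda(r)=|a(-2\log r)|$. Then $r\lambda'/\lambda=k+O(\varepsilon)$, and the convergence of $w_r$ follows. We have $|w|\leq C(|t|+x^2)$ and $r^{-2}w(-r^2,ry)\to0$. By dominated convergence $\lambda(r)=o(r^2)$, so $k\geq2$.

\emph{Step 4: the bound up to $t=0$.} Since $w\leq0$ where $\chi=1$, (\ref{weq}) and Kato's inequality give $|w|_t-|w|_{xx}\leq C|w|+|\mathcal R|$. Use the heat kernel from time $-r^2$ and the Cauchy-Schwarz inequality in the Gaussian space. For $-r^2/2\leq t<0$ and $|x|\leq r$ we get
\[
|w(t,x)|\leq CI(-2\log r)+Ce^{-1/(Cr^2)}\leq C\lambda(r).
\]
Replacing $r$ by $6r$ gives the bound on $w_r$.

Finally let $k\geq3$. At a zero of $u$ near the origin with $t<0$ we have $x^2\geq|t|$, hence $|t|/2\leq P=|w|\leq C\lambda(|x|)\leq|x|^{5/2}/2$. We may therefore take $R(\theta)=e^{\theta/10}/2$. Then $\varepsilon$ is integrable, and $\log(\lambda(r)/r^k)$ converges.
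\end{proof}

We now read off the shape of the free boundary, including its part in $\{t>0\}$.

\begin{proposition}\label{shape}
Let the origin be a fast point of order $k$. Near it, $\{u>0\}=\{t<\tau(x)\}$, where $\tau$ is $C^1$, $\tau(0)=\tau'(0)=0$, and as $x\to0$
\[
\tau(x)\sim\varsigma(\operatorname{sgn}x)^k\lambda(|x|),\qquad x\tau'(x)/\tau(x)\to k.
\]
For $x\neq0$ the function $\tau$ is $C^\infty$ and $(\tau(x),x)$ is a regular point.
\end{proposition}

\begin{proof}
Write $\lambda=\lambda(r)$ and $\epsilon=\lambda/r^2\to0$. Since $P\geq|t|/2$ and $w_r$ is bounded, there is $K\geq2$ such that $u>0$ on $[-16r^2,-K\lambda]\times[-4r,4r]$. On this set $Lw=f-LP$, which is exponentially small together with its $x$-derivatives. By interior estimates,
\begin{equation}\label{outer}
w_r-\varsigma p_k\to0,\quad\partial_x(w_r-\varsigma p_k)\to0,\quad\partial_tw_r=O(1)
\end{equation}
uniformly on $[-4,-K\epsilon]\times[-2,2]$.

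We pass to the shorter time scale $\lambda$ and set
\[
\hat u(t,x)=u(\lambda t,rx)/\lambda,\qquad\ell(t,x)=\varsigma x^k-t.
\]
By (\ref{outer}) and Lemma \ref{backward}, $\hat u-\ell$ and its first derivatives tend to zero uniformly on $\{-K\}\times[-2,2]$. On $[-K,K+1]\times[-2,2]$, Theorem \ref{known} gives $\hat u+|\hat u_t|\leq C$ and $|\hat u_x|\leq C\epsilon^{-1/2}$. Moreover
\[
\hat u_t-\epsilon\hat u_{xx}=-\hat f\,1_{\{\hat u>0\}},
\]
where $\hat f=(f-cu)(\lambda t,rx)$ tends to $1$ in the Lipschitz norm.

We use the following form of the maximum principle. Fix $|x_0|\leq1$, $t_1\leq K$ and small $\eta,\rho_1>0$. Suppose that on $[-K,t_1]\times[x_0-\rho_1,x_0+\rho_1]$ a function $z$ satisfies
\[
z\geq-C\epsilon^{-1/2},\qquad z(-K,\cdot)\geq0,\qquad z_t-\epsilon z_{xx}\geq\eta\ \text{ a.e. on }\{z<0\}.
\]
If $\epsilon$ is small, then $z\geq0$ for $|x-x_0|\leq\rho_1/2$. Indeed, let $|x_1-x_0|\leq\rho_1/2$. The function $z+4C\epsilon^{-1/2}\rho_1^{-2}(x-x_1)^2$ is nonnegative on the parabolic boundary, and it is a supersolution where it is negative. We apply this to three choices of $z$.

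First take $z=\hat u-\ell+2\eta(t+K+1)$ and $t_1=K$. This gives $\hat u\geq\ell-o(1)$ on the line $x=x_0$.

Second, let $\varsigma x_0^k<t_1\leq K$ and $z=(1-2\eta)(t_1-t)-\hat u$. The initial condition holds if $\eta,\rho_1$ are small, and $\hat u>0$ where $z<0$. So $\hat u\leq t_1-t$ for $t\leq t_1$ and $x$ near $x_0$. Taking $t_1=K$ and covering $[-1,1]$ by finitely many intervals, we get
\begin{equation}\label{dead}
u(K\lambda(r),x)=0\quad\text{for }|x|\leq r\text{ and all small }r.
\end{equation}

Third, let $x_0=\pm1$, $p=\varsigma kx_0^{k-1}$ and $0<\eta'<1$. Let $\nu$ be either of the vectors $\pm(p,1)-(\eta',0)$ in the $(t,x)$ plane, so that $\partial_\nu\ell=\eta'$ at $x=x_0$. Take $t_1=K$ and
\[
z=\big(\hat u(\cdot+s\nu)-\hat u\big)/s-2\eta\hat u,\qquad s>0.
\]
Where $z<0$ we have $\hat u>0$, hence
\[
z_t-\epsilon z_{xx}\geq\big(\hat f-\hat f(\cdot+s\nu)\big)/s+2\eta\hat f\geq\eta.
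\]
The initial condition holds if $\eta,\rho_1$ are small, then $r$, and then $s$. Letting $s\to0$ for both vectors gives
\begin{equation}\label{cone}
|\hat u_x+p\hat u_t|\leq-\eta'\hat u_t\quad\text{a.e. for }|t|\leq K,\ |x-x_0|\leq\rho_1/2.
\end{equation}

By (\ref{cone}), near $x=x_0$ the zero set of $\hat u$ is $\{t\geq\hat\tau(x)\}$, where $\hat\tau$ is Lipschitz and $|\hat\tau'-p|\leq\eta'$. The first two choices of $z$ show that $\hat\tau(x_0)\to\varsigma x_0^k$, and that
\begin{equation}\label{inner}
\hat u(\cdot,\pm1)\to\ell^+(\cdot,\pm1)\quad\text{uniformly on }[-K,K].
\end{equation}
Since $|p|=k\geq2$, (\ref{cone}) also shows that $\hat u$ is monotone in $x$ and that $|\hat u_t|\leq|\hat u_x|$. Monotonicity excludes pinch points. The inequality excludes fast points, because $\hat u_x$ is continuous and vanishes on the free boundary. So the points of the graph are regular, and $\hat\tau$ is smooth by Lemma \ref{regular}.

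This describes $u$ on the lines $x=\pm r$ for $|t|\leq K\lambda$. At later small times $u$ vanishes on these lines, by (\ref{dead}) with a larger $r$. At earlier small times $u$ is positive on them, by the choice of $K$ and by the blow-up limit. In the same way $u(t,0)>0$ exactly for $t<0$. The proposition follows with $\tau(rx)=\lambda(r)\hat\tau(x)$, since $\eta'$ is arbitrary.
\end{proof}

The last proposition of this section shows that a perturbation of $u$ cannot break up into many pieces near a fast point.

\begin{proposition}\label{stable}
Let the origin be a fast point of $u$ of order $k$, and let solutions $u_n$ of (\ref{model}) converge uniformly to $u$. There are $r,\delta_1>0$ such that, for large $n$ and $|t_0|\leq\delta_1$, the set $\{x\in(-r,r):u_n(t_0,x)>0\}$ has at most $k$ components.
\end{proposition}

\begin{proof}
Choose $0<\vartheta<1$ such that $p_k(t,\pm1)\neq0$ for $-\vartheta\leq t\leq0$. For small $r$ put $\delta=\vartheta r^2$, and let $|t_0|\leq\delta/2$. Suppose $u_n(t_0,\cdot)$ is positive at points $x_0<\dots<x_k$ of $(-r,r)$, and has a zero between each two consecutive ones.

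\emph{Step 1: an exact comparison solution.} Put $d=2k+2$ and $\eta=e^{-\beta/(4\delta)}$. Let $\tilde L$ be the operator $L$ with $\zeta c$ in place of $c$, on $[-\delta,t_0]\times\R$. Let $\Xi$ and, for a polynomial $q$ of degree at most $d$, $Sq$ be the bounded solutions of
\[
\tilde L\Xi=\zeta(f-LP^{t_0}),\quad\Xi(-\delta,\cdot)=0;\qquad\tilde LSq=0,\quad Sq(-\delta,\cdot)=\zeta q.
\]
In the norm of $C^d[-\rho,\rho]$ we have $\|\Xi(t)\|\leq C\eta^2$ and $\|Sq(t)-q\|\leq C\delta\|q\|$.

Let $\Pi$ be Hermite interpolation, by polynomials of degree less than $d$, with a double node at each $x_i$. By Newton's divided difference formula, $\Pi$ is bounded on $C^d[-\rho,\rho]$ uniformly in the nodes. So on these polynomials the map $q\mapsto\Pi Sq(t_0)$ is the identity plus $O(\delta)$. For small $r$ we can thus find $q=\eta x^d+q_1$, with $\deg q_1<d$ and $\|q_1\|\leq C\eta$, such that $\varphi=(\Xi+Sq)(t_0,\cdot)$ satisfies $\Pi\varphi=0$. Now $\varphi^{(d)}=\eta(d!+O(\delta))>0$. The interpolation remainder formula reads
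\[
\varphi(x)=\frac{\varphi^{(d)}(\xi)}{d!}\prod_i(x-x_i)^2
\]
for some $\xi=\xi(x)$, so $\varphi$ is positive except at the nodes.

Put $P^*=P^{t_0}+\Xi+Sq$ on the rectangle $Q=[-\delta,t_0]\times[-r,r]$. Then $LP^*=f$ and $P^*(t_0,\cdot)=\varphi$. The difference $P^*-P^{t_0}$ and its first derivatives are $O(\eta)$. Hence $P^*_t<0$, and $P^*>0$ for $t<t_0$. The function $z=u_n-P^*$ takes alternating signs at $2k+1$ points of the top of $Q$.

\emph{Step 2: signs on the parabolic boundary.} Note that $\eta=o(\lambda(r))$. On the bottom of $Q$, (\ref{outer}) shows that $w_r$ is $C^1$ close to a polynomial with $k$ simple zeros. On the side $x=\pm r$, (\ref{outer}) and (\ref{inner}) give a constant $c_0>0$, independent of $r$, such that one of the following holds.
\begin{itemize}
\item $\varsigma(\pm1)^k=1$, and $w\geq c_0\lambda$ for $-\delta\leq t<0$.
\item $\varsigma(\pm1)^k=-1$, $w\leq-c_0\lambda$ for $-\delta\leq t\leq-\lambda/2$, and the part $|t|\leq\lambda/2$ of this line is interior to $\{u=0\}$.
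\end{itemize}
Fix $r$ small, then $\delta_1$ small and $n$ large. By parabolic estimates $\partial_xu_n\to u_x$ locally uniformly. It follows that $z$ has at most $k$ zeros on the bottom. It has none on the sides: in the second case, for $t\geq-\lambda/2$, nondegeneracy gives $z=-P^*<0$. So $z$ changes sign at most $k$ times along the parabolic boundary. None of these choices depends on the nodes.

\emph{Step 3: Sturm's argument} (compare \cite{An}). Where $z>0$ we have $u_n>0$ and $Lz=0$. Everywhere $Lz\leq0$. By the maximum principle, each component of $\{z\neq0\}\cap Q$ meets the parabolic boundary. Join each of the $2k+1$ points on the top to the parabolic boundary by an arc in its component. Consecutive arcs are disjoint, so their endpoints lie in the same order. This gives $2k>k$ sign changes, a contradiction.
\end{proof}

\section{Dynkin Game with a General Terminal Payoff}\label{game}

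We return to the original time. Until Theorem \ref{main}, $V$ may be any strong solution of (\ref{vi}) in $D$, with no terminal condition.

\begin{lemma}\label{sign}
Under Assumptions \ref{basic} and \ref{zeros}, $F_1<0$ on $E_1$ and $F_2>0$ on $E_2$.
\end{lemma}

\begin{proof}
Near a point $z_0\in E_1$, the function $u=V+f_1\geq0$ satisfies $\mathcal Lu\leq-F_1$. The strong maximum principle gives $u>0$ on $\{F_1>0\}$, so $F_1(z_0)\leq0$. If $F_1(z_0)=0$, then $z_0$ lies on a smooth graph over $t$ that bounds $\{F_1>0\}$. Hopf's lemma gives $u_x(z_0)\neq0$, which is impossible at a minimum. The case of $E_2$ is symmetric.
\end{proof}

Near $(t_0,x_0)\in E_1$ we have $\mathcal Lu=|F_1|1_{\{u>0\}}$ for $u=V+f_1$. Near $E_2$ the same holds with $F_2$ and $u=f_2-V$. Use $t_0-t$ and $\int_{x_0}^x\sqrt2/\sigma(t,y)\,dy$ as coordinates, and multiply $u$ by a positive factor that removes the first order term and normalizes the right side. The result is (\ref{model}). This transformation depends only on the running data, and it preserves time slices, smoothness and analyticity in the state. So each point of $\Gamma$ is a regular, pinch or fast point.

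\begin{theorem}\label{main}
Let Assumptions \ref{basic}--\ref{zeros} hold, and let $V$ be the value of the game.
\begin{enumerate}
\item Each $(t_0,x_0)\in\Gamma$ has a rectangular neighborhood with the following structure.
\begin{enumerate}
\item At a regular point, $\Gamma$ is a $C^\infty$ graph $x=s(t)$ with $E$ on exactly one side.
\item At a pinch point, each time section of the stopping region is an interval, a point or empty, and the section at $t_0$ is $\{x_0\}$.
\item At a fast point, $E=\{t>t_0+\tau(x-x_0)\}$. The function $\tau$ is $C^1$, it is $C^\infty$ away from $0$, and $\tau(0)=0$. For an integer $k\geq2$, as $x\to0$,
\[
x\tau'(x)/\tau(x)\to k,\qquad\tau(-x)/\tau(x)\to(-1)^k.
\]
If $k\geq3$, then $\tau(x)\sim\alpha x^k$ with $\alpha\neq0$. All other points of $\Gamma$ in the neighborhood are regular.
\end{enumerate}
\item The fast points do not accumulate in $D$, and every section $\Gamma(t)$ is locally finite. In particular the free boundary has no jumps: it contains no segment of a time slice.
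\item For all $\epsilon,R>0$ there is a number $M$, depending only on $\epsilon$, $R$ and the running data, such that $E(t)\cap[-R,R]$ has at most $M$ components, for every $t\in[\epsilon,T-\epsilon]$ and every terminal payoff $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove parts 1 and 2 for any solution of (\ref{vi}). By Lemma \ref{convex} the fast points form a closed subset of $D$. Fix $t_0$, and let $O$ be the interior, in $\R$, of the set of $x$ such that $(t_0,x)$ is a fast point in $E_1$. If $x$ is in the closure of $O$, then $(t_0,x)$ is a fast point in $E_1$ that is not isolated. By Proposition \ref{shape} it cannot be of finite order, so Proposition \ref{ucp} gives $x\in O$. Thus $O$ is empty or equal to $\R$. In the latter case $F_1(t_0,\cdot)$ has no zero by Lemma \ref{sign}, contrary to Assumption \ref{zeros}. The same applies to $E_2$.

Hence every fast point has finite order. Part 1 follows from Theorem \ref{known}, Lemmas \ref{convex} and \ref{regular}, and Propositions \ref{ucp} and \ref{shape}. By part 1, the closed sets in part 2 consist of isolated points.

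Suppose part 3 fails along terminal payoffs $g_n$ and times $t_n\to t_*$. The values $V_n$ are uniformly bounded, and $\mathcal LV_n$ is locally bounded uniformly in $n$. So a subsequence converges, locally uniformly and weakly in $W^{1,2}_{p,\rm loc}$, to a solution $V$ of (\ref{vi}). Each point of $\{t_*\}\times[-R,R]$ has a rectangular neighborhood in which, for large $n$, the number of components of a section of the continuation region of $V_n$ is bounded. The bound is one at a continuation point of $V$. It is zero at an interior point of a stopping region, by Lemma \ref{sign} and nondegeneracy. It is two at a regular or pinch point, by Lemma \ref{convex}, and $k$ at a fast point of order $k$, by Proposition \ref{stable}. A finite cover gives a contradiction.
\end{proof}

\begin{remark}\label{sharp}\rm
Three examples show the limits of the theorem. In each, $\mu=0$, $\sigma=\sqrt2$ and $f_1=f_2=C$ is a large constant, so $F_1=F_2=h$. The terminal payoff is the displayed function $V$ at $t=T$.

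\emph{Analyticity cannot be replaced by smoothness.} Let $\varphi\geq0$ be smooth and constant near infinity, with any given nonempty compact zero set. By Sard's theorem we may scale $\varphi$ so that $h=-1-\varphi''$ satisfies Assumption \ref{zeros}. With $T=2$, we have $V=-C+\varphi(x)+t-1$ for $t\geq1$. So $\Gamma(1)=\{\varphi=0\}$, which may be an interval or a Cantor set.

\emph{Multiple zeros must be excluded.} Let $T=3/2$ and $h=-\sin^2x-2(t-1)\cos2x$. Then $V=-C+(t-1)((\sin x)^+)^2$ for $t\geq1$, and $\Gamma(1)\supset[0,\pi]$.

\emph{Pinch points need not be isolated.} Let $\psi\geq0$ be smooth with $|\psi'|<2$, and let $h=-\psi'(t)-2\cos2x$. All three assumptions hold, and $V=-C+\sin^2x+\psi(t)$. The pinch points form the set $\{\psi=0\}\times\pi\mathbb Z$.
\end{remark}

\section{Time Inhomogeneous Singular Control}\label{sing}

We add a condition modeled on the setting of \cite{Yang}. There $F_1$ and $F_2$ are strictly increasing in $x$, and the bound on $E$ is derived from hypotheses on the data.

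\begin{assumption}\label{cross}
For $0<t<T$, $F_1(t,\cdot)$ and $F_2(t,\cdot)$ have exactly one zero each, $a(t)$ and $b(t)$ respectively, and their $x$-derivatives are positive there. There are constants $\tilde A<\tilde B$ such that $V=-f_1$ for $x\leq\tilde A$ and $V=f_2$ for $x\geq\tilde B$.
\end{assumption}

This implies Assumption \ref{zeros}. Let $(-\infty,\tilde a(t)]$ and $[\tilde b(t),\infty)$ be the unbounded components of $E_1(t)$ and $E_2(t)$. An \emph{island} is a bounded component of some $E_i(t)$, $0<t<T$, that is not a single point.

A \emph{classical solution} of (\ref{hjb}) is a solution $W\in C^{1,2}(D)\cap C^{0,1}((0,T]\times\R)$ such that $W(t,\cdot)$ is bounded below for each $t$. The last condition excludes pushing the state to infinity.

\begin{theorem}\label{control}
Let Assumptions \ref{basic}, \ref{analytic} and \ref{cross} hold. The HJB equation (\ref{hjb}) has a classical solution $W$ if and only if the game has no island. In that case:
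\begin{enumerate}
\item $W_x=V$. For $(s,x)\in D$ we have $W(s,x)=\min_{\mathcal S}k_{\mathcal S}(s,x)$, and reflection in $[\tilde a(t),\tilde b(t)]$, after a possible initial jump, is optimal.
\item The functions $\tilde a,\tilde b$ are continuous on $(0,T)$, and their graphs are $C^1$ curves. Each is $C^\infty$ outside a set of times with no accumulation point in $(0,T)$. At an exceptional time $t_0$ of $\tilde a$, and likewise of $\tilde b$,
\begin{equation}\label{root}
\tilde a(t)-\tilde a(t_0)\sim\alpha\,(t-t_0)^{1/k}\quad\text{as }t\to t_0,\qquad\alpha\neq0,\quad k\geq3\text{ odd}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $W$ be a classical solution. The function $U=\mathcal AW+H$ is continuous and nonnegative, and $U_x=\mathcal LW_x+h$ in distributions. The set $\{U>0\}$ splits into open sets $O_1$ and $O_2$, on which $W_x=-f_1$ and $W_x=f_2$ respectively. On $O_i$ we have $U_x=F_i$. So $U$ is locally Lipschitz in $x$, and $U_x=F_11_{O_1}+F_21_{O_2}$.

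Let $(y_1,y_2)$ be a component of $O_1(t)$. Then $y_2<\infty$, because $W(t,\cdot)$ is bounded below. Since $U(t,y_2)=0$, $F_1$ is negative at points arbitrarily close to $y_2$, and so $y_2\leq a(t)$. Thus $U(t,\cdot)$ decreases on $(y_1,y_2)$, which forces $y_1=-\infty$. Hence $O_1(t)$ is empty or a left half-line, and $F_1<0$ on it. The symmetric statement holds for $O_2$.

By parabolic regularity, $W_x$ is a strong solution of (\ref{vi}). By uniqueness, $W_x=V$. An island in $E_1(t)$ would contain an interior point $z$ of $E_1$, since $\Gamma(t)$ is locally finite. Near $z$ we have $U_x=F_1<0$ and $U\geq0$, so $z\in O_1$. Then the island contains a half-line, which is absurd. The same applies to $E_2$.

\emph{The boundaries.} Suppose from now on that there is no island. Consider the point $(t_0,\tilde a(t_0))\in\Gamma$. At a pinch point, or at a fast point of even order, $E_1(t_0)$ is locally a single point or a full neighborhood. So our point is regular, or fast of odd order. In both cases Theorem \ref{main} shows that locally $E_1=\{x\leq s(t)\}$, where $s$ has the properties in part 2. For $t$ near $t_0$, the component of $E_1(t)$ ending at $s(t)$ is not a point. It is therefore unbounded, and $\tilde a(t)=s(t)$. This proves part 2.

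\emph{Sufficiency.} Stopping points strictly between $\tilde a$ and $\tilde b$ belong to $\Gamma$, so they form a null set. The function
\[
U(t,x)=\int_{x\wedge\tilde a(t)}^{\tilde a(t)}|F_1(t,y)|dy+\int_{\tilde b(t)}^{x\vee\tilde b(t)}|F_2(t,y)|dy
\]
is continuous on $D$, and $U_x=\mathcal LV+h$ by Lemma \ref{sign}. Hence $\Phi=U-H-\frac12\sigma^2V_x-\mu V$ is continuous, and $\Phi_x=V_t$ in distributions. So there is $W\in C^1(D)$ with $W_t=\Phi$ and $W_x=V$. It belongs to $C^{1,2}(D)$ and satisfies $\mathcal AW+H=U$, which gives the equation in (\ref{hjb}).

Each $W(t,\cdot)$ is bounded below, by the signs of $V$ outside $[\tilde A,\tilde B]$. For a test function $\varphi(x)$, an integration by parts shows that $\int\Phi\varphi\,dx$ is bounded up to $T$. Hence $\int W\varphi\,dx$ has a limit at $T$. As $W_x$ is continuous up to $T$, so is $W$. After adding a constant, $W(T,\cdot)=G$.

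\emph{Verification.} For a control $\mathcal S$, let $C_t$ be the holding and control cost incurred on $[s,t]$. Ito's formula and (\ref{hjb}) give
\begin{equation}\label{ito}
C_t+W(t,X_t)\geq W(s,x)+\int_s^t(\sigma W_x)(r,X_r)dB_r,\qquad t<T.
\end{equation}
The integrand is bounded. A jump at $T$ costs at least as much as it lowers $G$, because $-f_1\leq g\leq f_2$. Letting $t\to T$ and taking expectations gives $k_{\mathcal S}\geq W$.

The curves $\tilde a<\tilde b$ are continuous, so their Skorokhod map is Lipschitz on each $[s,t]\subset(0,T)$, see \cite{BKR}. Picard iteration then yields the reflected diffusion on $[s,T)$. For it (\ref{ito}) is an equality. The state is bounded and $f_1,f_2$ are bounded away from zero, so this equality shows that $A^{(1)}$ and $A^{(2)}$ have finite limits at $T$. With no jump at $T$, we obtain $k_{\mathcal S}=W$.
\end{proof}

\section{Regularity of the Reflecting Boundaries}\label{reg}

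By Theorem \ref{control}, when a classical solution exists the $C^1$ hypothesis of \cite{Yang} can fail in $(0,T)$ only through (\ref{root}). We first show that convexity prevents this. Related uses of monotonicity appear in \cite{SS,DS,JKO}. Here we need only weak monotonicity in the state, with no monotonicity in time and no analyticity.

\begin{theorem}\label{convexcase}
Let Assumptions \ref{basic} and \ref{cross} hold, and put $\Sigma=f_1+f_2$. Suppose that $F_1/\Sigma$, $F_2/\Sigma$ and $(g+f_1(T,\cdot))/\Sigma(T,\cdot)$ are nondecreasing in $x$. Then $E=\{\tilde a(t)<x<\tilde b(t)\}$ with $\tilde a,\tilde b\in C^\infty(0,T)$. Moreover (\ref{hjb}) has a classical solution, and part 1 of Theorem \ref{control} holds.
\end{theorem}

If the drift is affine and the $f_i$ depend only on time, the monotonicity condition says that $H$ and $G$ are convex in $x$.

\begin{proof}
Put $\Theta=(V+f_1)/\Sigma\in[0,1]$. A computation gives
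\[
(\mathcal LV+h)/\Sigma=\mathcal M\Theta+\Psi(t,x,\Theta),\qquad\Psi(t,x,\xi)=\big((1-\xi)F_1+\xi F_2\big)/\Sigma,
\]
where $\mathcal M=\partial_t+\frac12\sigma^2\partial_x^2+(\mu+\sigma\sigma_x+\sigma^2\Sigma_x/\Sigma)\partial_x$. For $\xi\in[0,1]$ we have $\Psi_x\geq0$.

Let $\Delta=\Theta(t,x)-\Theta(t,y)$ for $\tilde A\leq x\leq y\leq\tilde B$. It is nonpositive at $t=T$ and on the sides of this triangle. Where $\Delta>0$, (\ref{vi}) gives $\mathcal M\Theta(t,x)-\mathcal M\Theta(t,y)\geq-C\Delta$. The left side is a parabolic operator in $(t,x,y)$ applied to $\Delta$. By the maximum principle $\Delta\leq0$. So $\Theta$ is nondecreasing in $x$, $E$ is the band between $\tilde a$ and $\tilde b$, and there are no pinch points.

In $E$, the function $v=\Theta_x\geq0$ is a supersolution of a linear parabolic equation with bounded coefficients. If it vanished at a point of $E$, the strong maximum principle would make it vanish on the whole section through that point. This is impossible, since $\Theta$ goes from $0$ to $1$ there. So $v>0$ in $E$.

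Suppose there is a fast point, and use the coordinates of Section \ref{local}. For small $\delta$ the set $\{|x|\leq4|t|^{1/2},\ -\delta\leq t<0\}$ lies in $E$. On this set the function
\[
\phi=|t|^{1/4}\Big(1-\frac{x^2}{16|t|}\Big)
\]
satisfies $\phi_{xx}-\phi_t\geq\frac18|t|^{-3/4}$, while $|\phi|+|\phi_x|=O(|t|^{-1/4})$. So for small $\delta$ it is a subsolution of the equation for $v$, and it vanishes on the lateral boundary. Hence $v(t,0)\geq\eta|t|^{1/4}$ for some $\eta>0$. But Theorem \ref{known} gives $v(t,0)\leq C\sqrt{u(t,0)}\leq C|t|^{1/2}$, a contradiction.

Thus all points of $\Gamma$ are regular, and Lemma \ref{regular} applies. The last two steps of the proof of Theorem \ref{control} need only that $E$ is, up to a null set, a band with continuous boundaries.
\end{proof}

Without convexity of the terminal cost, the $C^1$ hypothesis can fail in the simplest model.

\begin{theorem}\label{example}
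Let $\mu=0$, $\sigma=\sqrt2$, $H=x^2/2$, $f_1=f_2=1/3$ and $T>1$. There is a $C^\infty$ terminal cost such that Assumptions \ref{basic}, \ref{analytic} and \ref{cross} hold, (\ref{hjb}) has a classical solution, and $\tilde a$ has the behavior (\ref{root}) at some $t_0\in(0,T)$. In particular $\tilde a$ is not H\"older continuous with any exponent above $1/3$.
\end{theorem}

\begin{proof}
In this proof $t$ is the time to maturity. Then $V_t=V_{xx}+x$ in $E$, and by Lemma \ref{sign}, $E_1\subset\{x<0\}$ and $E_2\subset\{x>0\}$.

Take $A<-1$ with $|A|$ large. Choose smooth $g_0,g_1$ with values in $[-1/3,1/3]$ and $|g_i'|,|g_i''|\leq1$, equal to $-1/3$ on $(-\infty,A]$ and to $1/3$ on $[-1,\infty)$. We require that $g_0'>0$ on $(A,-1)$, that $g_1=g_0$ on $[A,A']$ for some $A'\in(A,-1)$, and that $g_1=-1/3$ on some subinterval of $(A',-1)$. For $\kappa\in[0,1]$ let $V^\kappa$ be the value for $g_\kappa=(1-\kappa)g_0+\kappa g_1$. It is Lipschitz in $\kappa$ in the uniform norm.

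We have $g_\kappa''+x\leq0$ where $g_\kappa<1/3$. By comparison $V^\kappa\leq g_\kappa$, and so $V^\kappa$ is nonincreasing in $t$. The function equal to $x/2-x^3/6$ on $[-1,1]$ and to $\pm1/3$ outside is a stationary solution below $g_\kappa$. So Assumption \ref{cross} holds with $\tilde A=A$ and $\tilde B=1$. If $V^\kappa(t',x')=1/3$, then $x'>0$ and $V^\kappa(t,x')=1/3$ for $t\leq t'$. Comparison with the constant $1/3$ gives $V^\kappa=1/3$ on $[0,t']\times[x',\infty)$. Hence $E_2$ has no island.

Since $V^\kappa_t-V^\kappa_{xx}=x1_E$ is bounded, $V^\kappa$ and $v=V^\kappa_x$ are continuous up to $t=0$, uniformly in $\kappa$. The function $v$ vanishes off $E$ and solves $v_t-v_{xx}=1$ in $E$. The maximum principle gives $v\geq\min\{0,t-1\}$, so there is no island for $t\geq1$. For $\kappa=0$ it gives $v\geq0$, so there is no island at all. For $\kappa=1$ there is an island at small times.

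Having an island is an open condition on $\kappa$. Indeed, an island contains an interior point of $E_1$, by Theorem \ref{main}, and it has continuation points on both sides. These features persist, by nondegeneracy and continuity. Since $[0,1]$ is connected, there is $\kappa<1$ without islands which is a limit of parameters $\kappa_n$ having islands, at times $t_n\leq1$. We may assume that $t_n\to t_*$. Write $V=V^\kappa$ and $V_n=V^{\kappa_n}$. Theorem \ref{control} applies to $V$.

We claim that $t_*>0$. For small $t$, uniformly in large $n$, $V_n>-1/3$ on $[A',\infty)$ and $\partial_xV_n(t,A')>0$. The maximum principle then gives $\partial_xV_n\geq0$ on $(-\infty,A']$. So $V_n$ has no island at such times.

Next, $V>-1/3$ for $x>\tilde a(t)$. In the open band between $\tilde a$ and $\tilde b$, the function $V$ solves the linear equation, and $V_t\leq0$ solves the heat equation. If $V=-1/3$ at a point of the band, then $V_t=0$ there. By the strong maximum principle, $V_t=0$ in the band at all earlier times. This gives $V(t,-1/2)=1/3$ for small $t$, contrary to $E_2\subset\{x>0\}$.

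The islands provide points $A\leq x_n<y_n<0$ with $V_n(t_n,x_n)>-1/3=V_n(t_n,y_n)$. Nondegeneracy gives $\liminf x_n\geq\tilde a(t_*)$, and the last paragraph gives $\limsup y_n\leq\tilde a(t_*)$. So both sequences tend to $\tilde a(t_*)$. Also, for each $\rho>0$, $V_n(t_n,\tilde a(t_*)-\rho)=-1/3$ for large $n$. Thus in any neighborhood of $(t_*,\tilde a(t_*))$ the functions $V_n$ eventually fail to be convex in $x$. By Lemma \ref{convex} this point is fast, and the proof of Theorem \ref{control} gives (\ref{root}).
\end{proof}

\section*{Concluding Remarks}

Under Assumptions \ref{basic}--\ref{zeros}, the oscillations of the terminal payoff do not survive in the free boundary. At each time before maturity the game is played with locally finitely many thresholds, and their number is controlled by the running data alone. Under the further Assumption \ref{cross}, classical solvability of the HJB equation is decided by the absence of islands. Regularity of the reflecting boundaries then follows, and they need not be $C^1$ functions of time.

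Two questions remain open here. When the game has an island, the HJB equation has no classical solution, and we have not described its free boundaries. Also, pinch points can accumulate when the data are only smooth in time. We do not know whether, for data analytic in both variables, they must locally form finitely many points and arcs.

\end{document}
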